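# BIAS REDUCTION WITH SEVERAL DIFFERENT KERNELS

Claude

*Autonomous unpublished manuscript*

## CHAPTER I
## INTRODUCTION

Suppose $x_1,\dots,x_n$ are independent observations from a density $f$, and write

$$f_n(y,K,h)=\frac1{nh}\sum_{i=1}^n K\Big(\frac{x_i-y}{h}\Big).$$

Throughout, a *kernel* $K$ is a bounded symmetric probability density with all moments finite. For smooth $f$ the bias of $f_n$ has an expansion in powers of $h^2$.

Sommers [1972] applied the generalized jackknife of Schucany, Gray, and Owen [1971] to these estimators. His Theorem VII combines $p$ of them, with weights that cancel $p-1$ terms and leave a bias of order $h^{2p}$. He also noticed that with two *different* kernels the ratio of the bandwidths can be chosen to cancel one more term. His example,

$$\tfrac52 f_n(y,\text{normal},h)-\tfrac32 f_n(y,\text{uniform},\sqrt5\,h), \tag{1.1}$$

has bias of order $h^6$.

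We ask what becomes of this observation for $p>2$. How many terms can $p$ prescribed kernels remove, and in how many ways? Counting parameters suggests $2p-2$ terms. But the equations are nonlinear, the bandwidths must be positive, and with a single kernel the extra parameters gain nothing.

The jackknife construction was developed by Schucany and Sommers [1977], Wand and Schucany [1990], and Jones and Foster [1993]. Berlinet [1993] and Mynbaev and Martins-Filho [2010] gave further families of arbitrary order. The constructions of arbitrary order in this literature solve linear equations, and each added function removes one term. We know of no treatment of the question above.

We answer it for families which we call *chains*. Any selection from the Laplace kernel, the normal kernel, and the kernels $c(1-z^2)_+^k$, $k=0,1,2,\dots$, is a chain. For sufficiently smooth $f$ the results are as follows.

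1. With $p$ different kernels from a chain, the best attainable order of the bias is $h^{4p-2}$. Up to the choice of $h$, **exactly $1\cdot3\cdot5\cdots(2p-3)$ jackknives attain it** (Corollary I).
2. If kernels of a chain are repeated, the best order and the number of solutions are again explicit (Theorem II).
3. Any $p$ kernels which can be paired so as to satisfy a mild nondegeneracy condition attain order $h^{2\lfloor 3p/2\rfloor}$ (Theorem III). Outside chains, order $h^{4p-2}$ can fail for an open set of moments, already when $p=3$ (Theorem IV).

The closest earlier work lies outside density estimation. When one kernel is a scale mixture of a second and only the second is repeated, the problem is Gaussian quadrature. For polynomial kernels it is related to quadrature of Birkhoff type, where Dyn [1981] and Jetter [1982] obtained Gaussian formulas for special patterns of derivatives. Our bound on zeros follows the pattern of Birkhoff [1906] for splines and of Kalai, Moitra, and Valiant [2010] for normal mixtures. The preprint [16] shows that the resulting bound on matched moments of normal mixtures is attained by suitably constructed components. Here the kernels are given in advance, need not be smooth, and all solutions are counted. The continuation argument has a precedent in Barrow [1978], and the use of dominant terms comes from Viro's method (see Sturmfels [1994]).

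## CHAPTER II
## THE JACKKNIFE WITH SEVERAL KERNELS

### 1. The Bias Function

Let the kernel $K_l$ be used $p_l\ge1$ times, $l=1,\dots,d$, and put $p=\sum p_l$. A *jackknife* is an estimator

$$G=\sum_{l=1}^d\sum_{i=1}^{p_l} w_{li}\,f_n(y,K_l,c_{li}h),\qquad c_{li}>0,\quad \sum w_{li}=1 .$$

We identify jackknives which differ only in the numbering of the copies of a kernel.

The moment function $M_l(s)=\int|z|^sK_l(z)\,dz$ is analytic in $H=\{\operatorname{Re}s>-1\}$ and positive on $J=(-1,\infty)$. Call $u_{li}=\log c_{li}$ the *exponents*, and define

$$B(s)=\sum_{l=1}^d M_l(s)A_l(s),\qquad A_l(s)=\sum_{i=1}^{p_l} w_{li}e^{u_{li}s}. \tag{2.1}$$

If $f$ has $2N+2$ bounded continuous derivatives, Taylor's theorem gives

$$E[G]=\sum_{j=0}^{N+1}B(2j)\frac{h^{2j}f^{(2j)}(y)}{(2j)!}+o(h^{2N+2}), \tag{2.2}$$

while $\operatorname{Var}[G]=O(1/(nh))$. We say that $G$ *removes $N$ terms* if $B(2)=\dots=B(2N)=0$.

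### 2. Chains of Kernels

A *link* is a function

$$\psi(s)=e^{bs+\sigma s^2}\prod_k\frac{e^{a_ks}}{1+a_ks},$$

where $b$ is real, $\sigma\ge0$, $0<a_k\le1$, and $0<\sigma+\sum a_k^2<\infty$. We use the following theorem of Schoenberg [1951]; see also Karlin [1968].

> A link has the form $\psi(s)=\int e^{sx}\Lambda(x)\,dx$ on $H$, where $\Lambda$ is a probability density. If $\xi_1<\dots<\xi_r$, then $\sum \gamma_i\Lambda(x-\xi_i)$ has no more changes of sign than the sequence $\gamma_1,\dots,\gamma_r$.

The kernels $K_1,\dots,K_d$ form a *chain* if every ratio $\psi_l=M_l/M_{l+1}$ is a link. When $p_1=1$ we ask less of the first ratio: $\psi_1$ may be the Laplace transform of any probability density. Thus $K_1$ may then be any scale mixture of $K_2$ with an absolutely continuous mixing law.

The kernel $c(1-|z|^a)_+^k$, with $k$ a nonnegative integer, has

$$M(s)=\prod_{i=0}^k\frac{ai+1}{s+ai+1}.$$

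The normal kernel has $M(s)=2^{s/2}\Gamma(\frac{s+1}2)/\sqrt\pi$, and the Laplace kernel has $M(s)=\Gamma(s+1)$. By Weierstrass's product, the last two are links in which $1/a_k$ runs through the odd positive integers and all the positive integers respectively. Hence any selection from the list

$$\text{Laplace},\ \text{normal},\ \dots,\ \text{triweight},\ \text{biweight},\ \text{Epanechnikov},\ \text{uniform}, \tag{2.3}$$

taken in this order, is a chain. So are the kernels $c(1-|z|^a)_+^k$ for fixed $a>0$ and decreasing integers $k$.

## CHAPTER III
## THEORETICAL CONSIDERATIONS

### 1. Counting Zeros

Write $D=d/ds$. Let $V_k$ be the class of functions $F$, analytic in $H$ and real on $J$, for which

$$Q(D)F(s)=\int e^{sx}\,d\mu(x)$$

holds with some measure $\mu\ge0$, possibly zero, and some nonzero real polynomial $Q$ of degree at most $k$ having only real roots.

**Theorem IA:**

1) A nonzero member of $V_k$ has at most $k$ zeros in $J$, counted with multiplicity.

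2) $V_k$ is closed under locally uniform limits.

3) If $F\in V_k$ and $\alpha,\beta,u$ are real, then $F+(\alpha+\beta s)e^{us}\in V_{k+2}$.

4) If $F\in V_k$ and $\psi$ is a link, then $\psi F\in V_k$.

**Proof:** 1) By Rolle's theorem each factor $D-\xi$ of $Q(D)$ loses at most one zero. As the factors are applied, the last nonzero function obtained is a multiple of an exponential or of a positive Laplace transform. It has no zeros in $J$.

2) Normalize the coefficients of the polynomials $Q$ and pass to a subsequence. The limiting polynomial is nonzero and has only real roots. A finite limit on $J$ of Laplace transforms of nonnegative measures is again such a transform.

3) Replace $Q(x)$ by $(x-u)^2Q(x)$.

4) Approximate $Q$ by polynomials $Q_\varepsilon$ of the same degree with simple real roots. Choose finitely supported measures $\mu_\varepsilon\ge0$ which avoid those roots and whose transforms converge locally uniformly to that of $\mu$. Solve the corresponding differential equations with the initial data of $F$ at $0$. The solutions $F_\varepsilon$ tend to $F$ locally uniformly.

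Each has the form $\sum\gamma_ie^{\xi_is}$ with $\xi_1<\xi_2<\cdots$ and $\gamma_iQ_\varepsilon(\xi_i)\ge0$. Since the roots are simple, moving them slightly makes these inequalities strict wherever $\gamma_i\neq0$. So the $\gamma_i$ change sign at most $k$ times.

By Schoenberg's theorem, $\psi F_\varepsilon$ is the transform of a function with at most $k$ changes of sign. A polynomial vanishing at those changes shows that $\psi F_\varepsilon\in V_k$. Now apply 2). ∎

Only the ratios $\psi_l$ affect the zeros of $B$ in $J$. We therefore allow any functions with $M_l=\psi_lM_{l+1}$ as a chain, whether or not they are moment functions, and we may take $M_d=1$.

A *term of level $l$* is a function $M_l(s)(\alpha+\beta s)e^{us}$. It is *plain* if $\beta=0$. Terms of level 1 will always be plain, and there will be at most $p_1$ of them. Give each term of level 1 the *cost* 1, and every other term the cost 2.

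Let $\mathcal E$ be the real span of the functions $s^ke^{us}$, with $u$ real and $k=0,1,\dots$. Call a link *finite* if $\sigma=0$ and its product is finite. In that case $1/\psi\in\mathcal E$. We shall use three facts about behavior at infinity along the imaginary axis.

- Every $\psi_l$ tends to zero, and every link is $O(|s|^{-1})$.
- A link which is not finite decreases faster than any power of $|s|$.
- A nonzero member of $\mathcal E$ does not tend to zero, since the coefficient of its highest power of $s$ is a nonzero trigonometric sum.

**Theorem IB:**

1) If $B$ is a sum of terms of total cost $C\ge1$, then $B/M_d\in V_{C-1}$. If all terms are plain and none has level 1, then $B/M_d\in V_{C-2}$.

2) Let $2\le l\le d$. Let $T$ consist of $l$ and those $k>l$ for which $\psi_{k-1}$ is not finite. Suppose

$$\sum_{k<l}M_kA_k+\sum_{k\in T}M_kE_k\equiv0, \tag{3.1}$$

where the $A_k$ are sums of exponentials with constant coefficients and $E_k\in\mathcal E$. Then all $A_k$ and $E_k$ vanish. In particular, (2.1) is identically zero only if every $A_l$ is.

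**Proof:** 1) A sum of $r$ exponentials lies in $V_{r-1}$, and $(\alpha+\beta s)e^{us}$ lies in $V_1$. Begin with all terms of level 1 or, if there are none, with one term of the first occupied level. The quotients $F_l=M_l^{-1}\sum_{k\le l}M_kA_k$ satisfy

$$F_{l+1}=\psi_lF_l+A_{l+1}. \tag{3.2}$$

By Theorem IA, multiplication by $\psi_l$ does not raise the index of the class, and each further term raises it by at most 2. If $p_1=1$, then $\psi_1F_1\in V_0$ also holds under the weaker condition on $\psi_1$.

2) Take the last nonzero coefficient function in (3.1) and divide by its $M_k$. All other summands then tend to zero along the imaginary axis, by the first two facts. This contradicts the third. The final assertion is the case $l=d$, and is trivial if $d=1$. ∎

### 2. Solutions and Their Limits

Put

$$N_l=p_1-1+2(p_2+\dots+p_l),\qquad N=N_d=2p-p_1-1 .$$

The sum (2.1) has cost $N+1$. Fix distinct exponents $u_{1i}$ and *nodes* $0<s_1<\dots<s_N$. Normalize by $w_{11}=1$ in place of $\sum w_{li}=1$. There remain $N$ free weights and exponents. A *solution* is a real choice of them for which $B(s_1)=\dots=B(s_N)=0$.

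**Theorem IC:** In a solution all weights are nonzero, and the exponents within each level are distinct. The zeros $s_j$ are simple, and $B$ has no others in $J$. The Jacobian of the $N$ equations is nonsingular.

**Proof:** By Theorem IB, $B\not\equiv0$ and $B$ has at most $N$ zeros. A zero weight or a repeated exponent would lower the cost, and hence this bound. This proves everything except the last assertion.

A nonzero null vector of the Jacobian gives a sum $\dot B=\sum M_l\dot A_l$ which vanishes at the nodes, with the $\dot A_l$ not all zero. It has $p_1-1$ plain terms of level 1. Its other terms are $M_l(\alpha_{li}+\beta_{li}s)e^{u_{li}s}$. Its cost is $N$, so it must vanish identically.

Let $l$ be the last level with $\dot A_l\ne0$; clearly $l\ge2$. Along the imaginary axis,

$$\dot A_l=-\psi_{l-1}\dot A_{l-1}+o(1).$$

The right side tends to zero, which is impossible, unless $l\ge3$ and $\psi_{l-1}(s)=e^{bs}/(1+as)$ for some $a,b$. In that case

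$$\dot A_l+a^{-1}\sum_i\beta_{l-1,i}\,e^{(b+u_{l-1,i})s}$$

tends to zero, and so vanishes. Thus some exponent of level $l$ equals $b+u$, where $u$ is an exponent of level $l-1$. The corresponding terms of $B$ combine:

$$wM_{l-1}e^{us}+w'M_le^{(b+u)s}=M_{l-1}\big(w+w'(1+as)\big)e^{us}.$$

This lowers the cost of $B$ by 2, contradicting its $N$ zeros. ∎

For $d\ge2$ we shall deform the chain by replacing $M_d$ with

$$M_d(s)(1+ts)^m,\qquad 0\le t\le1, \tag{3.3}$$

where $m$ is a positive integer. The result is again a chain.

**Theorem ID:** Let $B_\nu$ be sums of plain terms with nonzero weights, with a fixed number of terms on each level and total cost $C$. Suppose that

1) the chain is fixed, or is given by (3.3) with $m$ fixed and $t=t_\nu$ convergent;

2) all exponents converge, and for each $\nu$ those within a level are distinct;

3) the exponents of level 1 have distinct limits.

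Then along a subsequence there are $\lambda_\nu>0$ such that $B_\nu/\lambda_\nu$ converges locally uniformly to a nonzero function with at most $C-1$ zeros in $J$. If it has $C-1$ zeros, then some term has level 1, and every weight divided by $\lambda_\nu$ has a finite nonzero limit.

**Proof:** Suppose first that the limiting exponents are distinct within every level. Take $\lambda_\nu$ to be the largest absolute weight. All assertions follow from Theorem IB.

Otherwise let $l\ge2$ be the first level on which two exponents $u_\nu<u_\nu'$ have the same limit. We show that there is a nonzero limit with at most $C-2$ zeros.

Let $U_\nu$ be the sum of the terms of levels less than $l$. Whenever $\psi_k$ is finite, $M_{k+1}\mathcal E\subset M_k\mathcal E$. We can therefore write

$$B_\nu=U_\nu+\sum_{k\in T}M_kE_{k\nu},$$

using the undeformed $M_k$ and absorbing $(1+t_\nu s)^m$ into the coefficients. Each $E_{k\nu}$ satisfies a monic linear differential equation with constant coefficients, of a fixed order $r$, whose characteristic roots are real and convergent.

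Let $\lambda_\nu$ be the largest absolute value among the weights of $U_\nu$ and the numbers $E_{k\nu}^{(j)}(0)$, $j<r$. After division by $\lambda_\nu$, all of these converge along a subsequence, and not all to zero. So $B_\nu/\lambda_\nu$ converges, and its limit is nonzero by Theorem IB 2).

If $U_\nu$ has no terms, Theorems IB 1) and IA give at most $C-2$ zeros. Otherwise let $C'$ be the cost of $U_\nu$, and return to the chain at $t_\nu$. The function $U_\nu/(\lambda_\nu M_l)$ lies in $V_{C'-1}$ and is the transform of a function $g_\nu$. Hence $Q_\nu g_\nu\ge0$ almost everywhere, for a nonzero polynomial $Q_\nu$ with real roots and degree at most $C'-1$.

Replace $g_\nu$ by zero on $[u_\nu,u_\nu']$. This does not change the limit of $B_\nu/\lambda_\nu$. Indeed, $g_\nu$ is the convolution of a fixed density with a measure of total variation at most $p$, so the deleted mass tends to zero.

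After the deletion, the polynomial

$$Q_\nu(x)(x-u_\nu)(x-u_\nu')$$

still has a nonnegative product with $g_\nu$, and it vanishes at both exponents. Adding these two terms therefore raises the index by 2 instead of 4. Continuing with (3.2) puts the modified $B_\nu/(\lambda_\nu M_d)$ in $V_{C-3}$. Theorem IA completes the proof. ∎

### 3. The Number of Best Jackknives

**Theorem II:** Let $K_1,\dots,K_d$ be a chain, let $K_l$ be used $p_l$ times, and put $N=2p-p_1-1$. Then

1) no jackknife removes more than $N$ terms;

2) for any prescribed distinct $c_{11},\dots,c_{1p_1}>0$ and any nodes $0<s_1<\dots<s_N$, the number of jackknives with $B(s_1)=\dots=B(s_N)=0$ is exactly

$$\prod_{l=2}^d\binom{N_l-p_l}{p_l}. \tag{3.4}$$

In particular, taking $s_j=2j$, this many jackknives remove $N$ terms.

**Proof:** Part 1) follows from Theorems IA and IB, since $B(0)=1$.

A jackknife with $N$ zeros has no zero weight, and a solution has $B(0)\ne0$. So it suffices to count solutions, up to permutation within the levels $l\ge2$. For $d=1$ the equations are linear and have exactly one solution, since a nonzero sum of $N$ exponentials has fewer than $N$ real zeros. We proceed by induction on $d$.

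*a) A counting inequality.* Suppose that at every node

$$\sum_\alpha e^{\Phi_{\alpha\nu}(s)}R_{\alpha\nu}(s)=0,$$

where the sum is finite, $R_{\alpha\nu}\to R_\alpha$, and $R_\alpha$ has $Z_\alpha$ zeros in $J$. Suppose there are $a\ge1$ *flat* indices, for which $\Phi_{\alpha\nu}$ is affine, and $b\ge0$ *curved* indices, for which it is an affine function plus $m_\nu\log(1+s)$, with $m_\nu\to\infty$. Suppose also that for two indices of the same kind, the difference of the slopes of the affine parts tends to $+\infty$ or $-\infty$.

Pass to a subsequence on which every $\Phi_{\alpha\nu}(s_j)-\max_\beta\Phi_{\beta\nu}(s_j)$ converges in $[-\infty,0]$. Call $\alpha$ *dominant* at $s_j$ if the limit is finite. Call $s_j$ a *tie* if at least two indices are dominant there. At any other node the single dominant index has $R_\alpha(s_j)=0$.

If a curved index $\alpha$ is dominant at two nodes, it is the only dominant index between them. For $\Phi_{\beta\nu}-\Phi_{\alpha\nu}$ is bounded above at those two nodes, and it is either affine with diverging slope or an affine function minus $m_\nu\log(1+s)$. In both cases it tends to $-\infty$ between them. So a curved index takes part in at most two ties.

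If two flat indices are dominant at a node, the one with the larger slope is dominant at no earlier node. So at most $a-1$ ties involve two flat indices. Altogether,

$$N\le\sum_\alpha Z_\alpha+(a-1)+2b. \tag{3.5}$$

*b) The count is independent of $t$ in (3.3).* Fix $m$, and take a sequence of solutions with $t_\nu$ convergent. Pass to a subsequence on which every difference of exponents converges in $[-\infty,\infty]$. Put two terms in the same *cluster* if their difference has a finite limit. The terms of level 1 all lie in one cluster.

Factor one of its exponentials out of each cluster and apply Theorem ID. We obtain the situation of a), with flat indices only. If cluster $\alpha$ has cost $C_\alpha$, then

$$N\le\sum(Z_\alpha+1)-1\le\sum C_\alpha-1=N .$$

Equality forces each cluster to contain a term of level 1. So there is only one cluster, and all exponents converge. Since $w_{11}=1$, Theorem ID shows that all weights converge too.

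The set of solutions over $0\le t\le1$ is therefore compact. By Theorem IC it is a finite covering of $[0,1]$. We may consequently count at $t=1$, with $m$ as large as we please.

*c) Solutions for large $m$.* Put $q=p_d$. Take a sequence of solutions with $t=1$ and $m_\nu\to\infty$. Let $U_\nu$ be the sum of the terms of levels less than $d$.

Form clusters separately in $U_\nu$ and on level $d$. Those of $U_\nu$ are flat, and Theorem ID for the shorter chain gives

$$\sum_{\text{flat}}(Z_\alpha+1)\le N+1-2q .$$

Those of level $d$ are curved. Normalize a curved cluster of $k_\alpha$ terms by the initial data of its differential equation, as in Theorem ID. Its limit $R_\alpha$ is $M_d$ times a nonzero solution of an equation of order $k_\alpha$ with real characteristic roots. So $Z_\alpha\le k_\alpha-1$. Since $\sum k_\alpha=q$, (3.5) gives

$$N\le(N-2q)+(q-b)+2b\le N .$$

Equality holds throughout. Hence $b=q$, and each curved cluster is a single term, without zeros. There is one flat cluster, and the parameters of $U_\nu$ converge to those of a sum $U$.

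There are exactly $2q$ ties, and $U$ vanishes at the other $N-2q=N_{d-1}$ nodes. Thus $U$ is a solution for the shorter chain at those nodes.

Each curved term ties with the flat cluster at two nodes, and these $q$ pairs are disjoint. The nodes of a pair are adjacent, since at a node between them the curved term would be dominant alone and could not be cancelled. At its own two nodes a curved term tends to $-U$, because the other curved terms tend to zero there.

*d) The converse.* Choose $q$ disjoint pairs of adjacent nodes, and a solution $U$ for the shorter chain at the remaining nodes. By Theorem IC, $U$ has the same nonzero sign at the two nodes $s<s'$ of each pair.

Assign one term of level $d$ to each pair. As its parameters use its values $v,v'$ at $s,s'$, which may be any two nonzero numbers of the same sign. At a point $r=\theta s+(1-\theta)s'$ of $J$ outside $[s,s']$, its absolute value is

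$$|v|^\theta|v'|^{1-\theta}\,\frac{M_d(r)}{M_d(s)^\theta M_d(s')^{1-\theta}}\left(\frac{1+r}{(1+s)^\theta(1+s')^{1-\theta}}\right)^m. \tag{3.6}$$

Since $\theta\notin[0,1]$, strict concavity of the logarithm makes the last fraction less than 1. As $m\to\infty$, the $N$ equations therefore converge locally, with their first derivatives, to

$$U=0\ \text{ at the unpaired nodes},\qquad v=-U(s),\quad v'=-U(s')\ \text{ for each pair}.$$

This system is block triangular, and it is nonsingular at the chosen point by Theorem IC. For large $m$ there is thus exactly one solution in a fixed small neighborhood of that point.

Different choices give different solutions, because the limit $U$ determines the unpaired nodes and hence the pairs. By c), there are no other solutions when $m$ is large. The pairs can be chosen in $\binom{N-q}{q}$ ways, and (3.4) follows by induction. ∎

**Corollary I:** Let $p\ge2$ kernels form a chain, each used once, and put $c_1=1$. Then

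1) exactly $1\cdot3\cdots(2p-3)$ jackknives remove $2p-2$ terms, and none removes more;

2) if $f$ has $4p-2$ bounded continuous derivatives and $h=n^{-1/(8p-3)}$, each has mean square error $O(n^{-(8p-4)/(8p-3)})$;

3) all have $w_1>0$, and the number with prescribed signs of $w_2,\dots,w_p$ is $\prod_{l=2}^p\kappa_l$, where $\kappa_l=l-1$ if $w_l<0$ and $\kappa_l=l-2$ if $w_l>0$.

**Proof:** Parts 1) and 2) follow from Theorem II and (2.2).

For 3), the signs of the weights and of $B(0)$ are constant along the deformation, by Theorem IC. By (3.6), $B(0)\to U(0)$ as $m\to\infty$. Induction shows that $B(0)>0$ when $w_1=1$.

If the last term occupies the pair $(s_j,s_{j+1})$, then $U$ has $j-1$ simple zeros between $0$ and that pair. So $w_p$ has sign $(-1)^j$. Among $j=1,\dots,2p-3$ there are $p-1$ odd values and $p-2$ even ones, and induction gives the product. ∎

## CHAPTER IV
## EXAMPLES AND PRACTICAL CONSIDERATIONS

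### 1. Three Different Kernels

Take the normal, Epanechnikov, and uniform kernels, with bandwidths $h$, $c_2h$, $c_3h$. Four terms are removed when

$$w_1\,(2j+1)!!+w_2\frac{3c_2^{2j}}{2j+3}+w_3c_3^{2j}=0,\qquad j=1,2,3,4 .$$

Elimination leads to the following equation for $x=c_2^2$:

$$9x^5-371x^4+6534x^3-62370x^2+312741x-617463=0 .$$

The three jackknives are given below, rounded. Their signs agree with Corollary I.

| $c_2$ | $c_3$ | $w_1$ | $w_2$ | $w_3$ |
|---|---|---|---|---|
| 2.236 | 3.369 | 7.401 | −6.042 | −0.359 |
| 3.107 | 2.763 | 6.147 | −11.302 | 6.156 |
| 3.557 | 1.761 | 4.642 | −0.587 | −3.056 |

Each has bias of order $h^{10}$. A jackknife built from one kernel needs five estimators to reach that order.

### 2. Repeated Kernels

It matters which kernel is repeated. By Theorem II, $p-1$ normal kernels and one uniform kernel remove only $p$ terms. One normal kernel and $p-1$ uniform kernels remove $2p-2$ terms, in exactly one way.

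In the second case the equations are those of Gaussian quadrature for the weight $x^{3/2}e^{-x/2}$. The squared bandwidth ratios are twice the zeros of the Laguerre polynomial $L^{(3/2)}_{p-1}$. For $p=2$ we obtain $5$, which is (1.1). For $p=3$ we obtain $7\pm\sqrt{14}$.

### 3. Truncated Densities

Suppose $f$ vanishes on $(-\infty,0)$ and has $2p-1$ bounded derivatives on $(0,\infty)$. Then

$$E[2G(0)]=\sum_{j=0}^{2p-2}B(j)\frac{h^jf^{(j)}(0+)}{j!}+O(h^{2p-1}).$$

Apply Theorem II with $s_j=j$. We find that $p$ different kernels from a chain estimate $f(0+)$ with bias $O(h^{2p-1})$, again in exactly $1\cdot3\cdots(2p-3)$ ways. One kernel at $p$ bandwidths gives only order $h^p$.

## CHAPTER V
## ADDITIONAL TOPICS

### 1. Kernels Which Do Not Form a Chain

For two kernels, let $\rho(j)$ be the ratio of their moments of order $2j$. Call the pair *nondegenerate* if $\rho(j)\rho(j+2)\ne\rho(j+1)^2$ for all $j\ge0$. For example, the kernels $c(1-z^2)_+^a$ with two different real $a\ge0$ form such a pair, because $\rho(j+1)/\rho(j)$ is strictly monotone.

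**Theorem III:** Suppose a list of $p$ kernels can be divided into $g$ groups, each of which is a single kernel, a nondegenerate pair, or a chain without repetitions. Then some jackknife removes $2p-g-1$ terms. For every $p$ and $g\le p$ this number is best possible under the hypothesis.

In particular, nondegenerate pairs with at most one kernel left over remove $\lfloor3p/2\rfloor-1$ terms.

**Proof:** Let the groups have sizes $q_k$. Put $j_1=0$ and $j_{k+1}=j_k+2q_k-1$, so that $j_{g+1}=2p-g$.

For group $k$, fix its first weight and first bandwidth ratio at 1. There is then a nonsingular solution of

$$B_k(2j)=0,\qquad j_k<j<j_{k+1},$$

with $B_k(2j_k)\neq0$ and $B_k(2j_{k+1})\neq0$. For a chain or a single kernel this follows from Theorems II and IC. For a pair the equations say that $\rho(j)=-wc^{2j}$ at two consecutive integers. They are linear and nonsingular in $\log(-w)$ and $\log c$, and nondegeneracy excludes a zero at either neighboring integer.

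Now set

$$B(2j)=\sum_{k=1}^g\lambda_k\,\varepsilon^{e_k(j)}B_k(2j),\qquad e_k(j)=\sum_{i=2}^k(j_i-j).$$

For $\varepsilon>0$ this merely rescales the weights and bandwidths of each group. If $j_k<j<j_{k+1}$, the smallest exponent is $e_k(j)$ alone. If $j=j_k$ with $k\ge2$, it is shared by $k-1$ and $k$. If $j=0$, it is $e_1=0$ alone.

Consider the equations $B(0)=1$ and $B(2j)=0$ for $0<j<2p-g$. Divide each by its lowest power of $\varepsilon$. They become polynomial in $\varepsilon$, and at $\varepsilon=0$ they read

$$\lambda_1B_1(0)=1,\qquad \lambda_{k-1}B_{k-1}(2j_k)+\lambda_kB_k(2j_k)=0\quad(k\ge2),$$

$$\lambda_kB_k(2j)=0\quad(j_k<j<j_{k+1}).$$

These have a solution with all $\lambda_k\ne0$, and the Jacobian there is block triangular and nonsingular. The implicit function theorem gives a solution for small $\varepsilon>0$.

For sharpness, take a chain from (2.3) with $p_1=g$ and all $p_l\le g$. It splits into $g$ groups of the required kind, and Theorem II allows at most $2p-g-1$ terms. ∎

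### 2. Failure of the Parameter Count

**Theorem IV:** There are three different kernels from which no jackknife removes four terms. This remains true under all sufficiently small changes in their moments of orders $2,4,6,8$.

**Proof:** Let $(\gamma_1,\dots,\gamma_4)=(0,0,-2,3)$, and prescribe

$$M_i(2j)=\exp(\tau j^2+i\gamma_j),\qquad i=1,2,3,\quad j=1,\dots,4 .$$

For large $\tau$ the Stieltjes Hankel determinants of $1,M_i(2),\dots,M_i(8)$ are positive, since their diagonal products dominate. These vectors are thus interior to the moment cone. The moment vectors of bounded, compactly supported, nonnegative functions form a dense convex subcone, which therefore contains the interior. So such kernels exist.

Suppose a jackknife removes four terms. Then some $w_k\ne0$ has the other two weights zero or of the opposite sign. Dividing by the $k$th term gives

$$\sum_{i\ne k}g_i(j)=1,\qquad 0\le g_i(j)\le1,\qquad j=1,\dots,4 .$$

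Unless $g_i\equiv0$, the function $\log g_i(j)$ is affine in $j$ plus $(i-k)\gamma_j$. Hence

$$g_i(2)^3=e^{-3(i-k)}g_i(1)^2g_i(4),\qquad g_i(2)^2=e^{2(i-k)}g_i(1)g_i(3).$$

The first identity gives $g_i(2)\le1/e$ when $i>k$, and the second gives it when $i<k$. Thus $1\le2/e$, a contradiction. Small changes in the moments keep this bound below 1. ∎

## CHAPTER VI
## CONCLUSION

The extra cancellation in Sommers's example (1.1) continues at every order for the standard kernels (2.3). Each added kernel removes two further terms of the bias, and formula (3.4) counts all the ways of doing so. The ordinary higher order jackknife and Gaussian quadrature are cases in which the count is one.

These results concern the order of the bias. We have not determined which of the best jackknives has the smallest constant in its mean square error, and we do not claim that they beat specially designed kernels of the same order. The construction in Theorem III may need widely separated bandwidths. For $p\ge4$ different kernels in general position, the largest order that can always be guaranteed remains open.

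## LIST OF REFERENCES

[1] Barrow, D.L. (1978). "On multiple node Gaussian quadrature formulae." *Mathematics of Computation*, 32, pp. 431–439.

[2] Berlinet, A. (1993). "Hierarchies of higher order kernels." *Probability Theory and Related Fields*, 94, pp. 489–504.

[3] Birkhoff, G.D. (1906). "General mean value and remainder theorems with applications to mechanical differentiation and quadrature." *Transactions of the American Mathematical Society*, 7, pp. 107–136.

[4] Dyn, N. (1981). "On the existence of Hermite–Birkhoff quadrature formulas of Gaussian type." *Journal of Approximation Theory*, 31, pp. 22–32.

[5] Jetter, K. (1982). "A new class of Gaussian quadrature formulas based on Birkhoff type data." *SIAM Journal on Numerical Analysis*, 19, pp. 1081–1089.

[6] Jones, M.C. and Foster, P.J. (1993). "Generalized jackknifing and higher order kernels." *Journal of Nonparametric Statistics*, 3, pp. 81–94.

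[7] Kalai, A.T., Moitra, A., and Valiant, G. (2010). "Efficiently learning mixtures of two Gaussians." *Proceedings of the 42nd ACM Symposium on Theory of Computing*, pp. 553–562.

[8] Karlin, S. (1968). *Total Positivity*. Stanford University Press.

[9] Mynbaev, K. and Martins-Filho, C. (2010). "Bias reduction in kernel density estimation via Lipschitz condition." *Journal of Nonparametric Statistics*, 22, pp. 219–235.

[10] Schoenberg, I.J. (1951). "On Pólya frequency functions I." *Journal d'Analyse Mathématique*, 1, pp. 331–374.

[11] Schucany, W.R., Gray, H.L., and Owen, D.B. (1971). "On bias reduction in estimation." *Journal of the American Statistical Association*, 66, pp. 524–533.

[12] Schucany, W.R. and Sommers, J.P. (1977). "Improvement of kernel type density estimators." *Journal of the American Statistical Association*, 72, pp. 420–423.

[13] Sommers, J.P. (1972). *Improved Density Estimation*. Technical Report No. 114, Department of Statistics, Southern Methodist University.

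[14] Sturmfels, B. (1994). "On the number of real roots of a sparse polynomial system." *Fields Institute Communications*, 3, pp. 137–143.

[15] Wand, M.P. and Schucany, W.R. (1990). "Gaussian-based kernels." *Canadian Journal of Statistics*, 18, pp. 197–204.

[16] "Minimax Wasserstein rates for Gaussian mixtures with component-specific covariances." Preprint, arXiv:2612.49006.

## ABSTRACT

A generalized jackknife of $p$ density estimators with a common kernel removes $p-1$ terms of the bias expansion. Sommers observed that two different kernels with a suitable bandwidth ratio remove two. We determine what $p$ kernels can do when the successive ratios of their moment functions are Laplace transforms of Pólya frequency densities. This covers every selection from the Laplace kernel, the normal kernel, and the kernels $c(1-z^2)_+^k$ with integer $k\ge0$. If the $p$ kernels are different, exactly $1\cdot3\cdots(2p-3)$ jackknives, up to scale, remove $2p-2$ terms, and none removes more. A product of binomial coefficients gives the count when kernels are repeated. Kernels which can merely be arranged in nondegenerate pairs remove at least $\lfloor3p/2\rfloor-1$ terms, and there is an open set of moments for which three kernels cannot remove four.
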